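# Sharp Limits of Pole Selection in Continuous-Time $\mathcal H_\infty$ System Level Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the $\mathcal H_\infty$ performance lost when continuous-time state feedback system level synthesis (SLS), with positive definite weights, is restricted to preselected poles. Let $\sigma$ be the sum of the decay rates of the poles, and let $\Gamma$ be the sensitivity of the optimal cost to the frequency weight $1+hs$. For every feasible sparsity pattern, the loss is at least $(\Gamma-o(1))/\sigma$ as $\sigma\to\infty$. For a controllable plant without sparsity constraints and $K$ poles in a fixed compact subset of the open left half-plane, the loss is $\pi^2\Gamma/(8\sigma)+o(1/K)$. It is zero for large $K$ if the optimum is attained. These results extend to feasible sparsity patterns that force no closed-loop pole and meet either of two regularity conditions. On the chain plant of Du and Li, their spiral poles lose asymptotically about $1.69/K$ for every locality radius $d\ge1$.

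## I. Introduction

SLS [2] turns locality requirements into sparsity constraints on closed-loop responses. Du and Li [1] make it finite-dimensional in continuous time by fixing $K$ poles and optimizing the residues. They bound the error of approximating a given transfer function in this way, and they leave a detailed comparison of pole selections open. We ask how close any pole selection can come to the optimal $\mathcal H_\infty$ cost.

Existing guarantees approximate an optimal response. In discrete time, Fisher, Hug and Dörfler [3] prove $O(K^{-1/2})$ suboptimality for spiral poles, assuming that a rational optimum exists. Finite impulse response truncations converge exponentially when the optimal response decays exponentially [2], [4]. In continuous time, however, the $\mathcal H_\infty$ optimum may require unbounded gain [5], and then there is no response to approximate. We know of no earlier sharp rate for fixed-pole synthesis in this case.

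We show that the governing quantity is $\sigma=\sum_p|\mathrm{Re}\,p|$. Every pole selection loses at least $(\Gamma-o(1))/\sigma$. Under the hypotheses of Theorem 4, which hold for all controllable plants without sparsity constraints and for the localized chain of [1], poles in a compact set lose
$$\frac{\pi^2}{8}\cdot\frac{\Gamma}{\sigma}+o\Big(\frac1\sigma\Big).$$

The closest precedent is in approximation theory. If a polynomial of degree $K$ is bounded by one on the unit disk and vanishes at $1$, its largest possible modulus at $0$ is $\cos^{K+1}\frac{\pi}{2K+2}\approx1-\frac{\pi^2}{8K}$ [6]. This corresponds to one scalar interpolation condition and one repeated pole. We treat general pole sets, multivariable plants and sparsity constraints.

Section II sets up the problem, and Section III studies functions with prescribed poles. We then prove the lower bound (Section IV) and the matching upper bounds (Section V). Section VI computes $\Gamma$ for centralized control and for the chain.

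**Notation:** $\mathcal{RH}_\infty$ denotes the stable, proper, real rational transfer matrices, and OLHP is the open left half-plane. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\infty$ for its supremum on the imaginary axis. The symbol $\uplus$ denotes a union of multisets. Positive constants $c,C$ may change between lines. They may depend on the problem data and on other fixed choices, but not on the selected poles or on frequency.

## II. Problem setup

### A. Synthesis with preselected poles

Consider $\dot x=Ax+Bu+w$ with $x\in\mathbb R^n$ and weights $Q\succ0$, $R\succ0$. Write
$$\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix},\quad M(s)=\begin{bmatrix}sI-A&-B\end{bmatrix},\quad W=\begin{bmatrix}Q^{1/2}&0\\0&R^{1/2}\end{bmatrix},\quad J(\Phi)=\|W\Phi\|_\infty .$$
Let $\mathcal S$ be any sparsity pattern for $\Phi$, such as $d$-hop locality. The feasible responses and the optimal cost are
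$$\mathcal F=\{\Phi\in\mathcal{RH}_\infty\cap\mathcal S:\ \Phi\text{ strictly proper},\ M\Phi=I\},\qquad\gamma_*=\inf_{\mathcal F}J .$$
**Throughout, we assume $\mathcal F\neq\emptyset$** and fix a baseline $\Phi^b\in\mathcal F$. Since $M(0)\Phi(0)=I$, we have $\gamma_*>0$.

A *pole set* $\mathcal P$ is a multiset of $K$ points in the OLHP that is closed under conjugation. This covers both simple poles and repeated (Ritz) poles. Define
$$\chi_{\mathcal P}(s)=\prod_{p\in\mathcal P}(s-p),\qquad\sigma=\sum_{p\in\mathcal P}|\mathrm{Re}\,p|,\qquad\alpha=\max_{p\in\mathcal P}|\mathrm{Re}\,p| .$$
We say that $G$ *has poles in* $\mathcal P$ if $\chi_{\mathcal P}G$ is polynomial. The $\mathcal H_\infty$ program of [1] computes
$$\gamma_{\mathcal P}=\min\{J(\Phi):\ \Phi\in\mathcal F\text{ has poles in }\mathcal P\},$$
with $\gamma_{\mathcal P}=\infty$ if there is no such response.

### B. Problem statement

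We seek the size of $\gamma_{\mathcal P}-\gamma_*$. Both terms use the same sparsity pattern, so this is the loss due to the poles alone. For $h\geq0$, define
$$\mathcal F_h=\{\Phi\in\mathcal{RH}_\infty\cap\mathcal S:\ M\Phi=(1+hs)I\},\qquad\gamma(h)=\inf_{\mathcal F_h}J,\qquad\Gamma=\lim_{h\downarrow0}\frac{\gamma(h)-\gamma_*}{h}.$$
For $h>0$ we have $\mathcal F_h=(1+hs)\mathcal F$, so $\gamma(h)$ is the optimal cost under the frequency weight $1+hs$. The set $\mathcal F_0$ relaxes $\mathcal F$ by allowing direct feedthrough from $w$ to $u$.

**Lemma 1.** *We have $\gamma(0)=\gamma_*$. The limit $\Gamma\in[0,\infty)$ exists, and $\gamma(h)\ge\gamma_*+\Gamma h$. Moreover, there are linear maps $N(s):\mathbb C^r\to\mathcal S$ and $L(s):\mathcal S\to\mathbb C^r$, with entries in $\mathcal{RH}_\infty$, such that $LN=I$ and*
$$\mathcal F_h=\{(1+hs)\Phi^b+NV:\ V\in\mathcal{RH}_\infty^r\}.\tag{1}$$

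*Proof.* If $\Phi\in\mathcal F_0$, then $(\Phi+\epsilon s\Phi^b)/(1+\epsilon s)$ lies in $\mathcal F$ and costs at most $J(\Phi)+C\epsilon$. Hence $\gamma(0)=\gamma_*$. The constraint is jointly affine in $(\Phi,h)$, so $\gamma$ is convex. Also $\gamma(h)\ge\gamma_*$, because $|1+hj\omega|\ge1$. The claims about $\Gamma$ follow.

The scalar functions in $\mathcal{RH}_\infty$ form a principal ideal domain [7]. The kernel of $\Phi\mapsto M\Phi/(s+1)$ on the free module $\mathcal{RH}_\infty\cap\mathcal S$ is therefore a free direct summand. Let $N$ be a basis of it and $L$ the corresponding coordinate projection. ∎

## III. Transfer functions with prescribed poles

### A. Decay into the right half-plane

A strictly proper function must roll off at high frequency. The following result turns this into a bound inside the right half-plane.

**Theorem 1.** *Let $G$ be a strictly proper transfer matrix with poles in $\mathcal P$, and let $\mathrm{Re}\,s\ge0$. Consider the inequality*
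$$\|G(s)\|\le\frac{\|G\|_\infty}{1+\theta\,\mathrm{Re}(s)/\sigma}.\tag{2}$$

**Statement 1.** *It always holds with $\theta=1$.*

**Statement 2.** *For each $\theta\in(0,\pi^2/8)$ there is $\delta>0$, depending only on $\theta$, such that it holds whenever $\alpha\le\delta\sigma$ and $\mathrm{Re}\,s\le\delta\sigma$.*

*Proof.* Testing against constant unit vectors, we may consider a scalar function $g$ with complex coefficients and $\|g\|_\infty\le1$. Spectral factorization of $|\chi_{\mathcal P}|^2-|\chi_{\mathcal P}g|^2$ gives $\tilde g$ with poles in $\mathcal P$ such that $\tilde g(\infty)=1$ and $y=(g,\tilde g)^\top$ has unit length on the axis.

We remove the poles of $y$ one at a time, as in the Blaschke–Potapov factorization [8]. Put $\beta_p(s)=(s+\bar p)/(s-p)$. Suppose $y$ has a pole at $p$, and let the unit vector $v$ be parallel to its leading Laurent coefficient. The identity $y(-\bar s)^*y(s)=1$ forces $v^*y(-\bar p)=0$. Hence
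$$(I-vv^*)y+vv^*y/\beta_p$$
is stable and has a pole of lower order at $p$. It still has unit length on the axis, and its value at infinity is unchanged. Iterating, we obtain $y_0=(0,1)^\top$, $y_K=y$, and
$$y_k=y_{k-1}+(\beta_{p_k}-1)v_kv_k^*y_{k-1},$$
where $v_k$ is a unit vector, or zero if $p_k$ is unused.

Fix $s$ with $t=\mathrm{Re}(s)/\sigma>0$. Let $x_k=y_k(s)$, $\ell_k=|x_k-x_{k-1}|$ and $\alpha_k=|\mathrm{Re}\,p_k|$. Since
$$1-|\beta_{p_k}(s)|^2=\frac{4\alpha_k\mathrm{Re}\,s}{|s-p_k|^2},\qquad|1-\beta_{p_k}(s)|^2=\frac{4\alpha_k^2}{|s-p_k|^2},$$
we have $|x_{k-1}|^2-|x_k|^2=\ell_k^2\,\mathrm{Re}(s)/\alpha_k$. Summing and applying Cauchy–Schwarz gives
$$1-|x_K|^2=t\sigma\sum_k\frac{\ell_k^2}{\alpha_k}\ \ge\ t\Big(\sum_k\ell_k\Big)^2.\tag{3}$$

*(Statement 1)* The polygon $x_0,\dots,x_K$ is at least as long as its chord. Thus, at the point $s$,
$$1-|g|^2-|\tilde g|^2\ge t\big(|g|^2+|1-\tilde g|^2\big).$$
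Since $|\tilde g|^2+t|1-\tilde g|^2\ge t/(1+t)$, we get $|g(s)|\le1/(1+t)$.

*(Statement 2)* Suppose $|g(s)|>1/(1+\theta t)$. Then $1-|x_K|^2\le2\theta t$, and $|x_k|\ge|x_K|\ge1-\theta\delta$ for all $k$. By (3),
$$\ell_k^2\le2\theta\delta,\qquad\Big(\sum_k\ell_k\Big)^2\le2\theta .$$
The polygon therefore avoids the open ball of radius $1-\theta\delta-\sqrt{2\theta\delta}$ in $\mathbb C^2=\mathbb R^4$. The angle between its endpoints is at least $\arcsin|g(s)|$. Radial projection onto that ball does not increase length, so
$$\sqrt{2\theta}\ \ge\ \big(1-\theta\delta-\sqrt{2\theta\delta}\big)\arcsin(1-\theta\delta).$$
The right side tends to $\pi/2>\sqrt{2\theta}$ as $\delta\to0$. This is a contradiction for small $\delta$. ∎

**Remark:** The constants $1$ and $\pi^2/8$ are half the squared lengths of the chord and the arc of a quarter circle. One fast pole can take the chord, while many slow poles must follow the arc.

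### B. A matching low-pass filter

Fix a compact set $\mathcal K$ in the OLHP. If $\mathcal P\subset\mathcal K$, then $cK\le\sigma\le CK$. The filter below is modeled on the constant-amplitude (Rabi) inversion pulse of a two-level system.

**Lemma 2.** *Fix $\theta>\pi^2/8$. For all large $K$ and all $\mathcal P\subset\mathcal K$, there are $h\in(0,\theta/\sigma]$ and a strictly proper scalar $F\in\mathcal{RH}_\infty$ with poles in $\mathcal P$ such that, with $\nu=\min(|\omega|/\sigma,1)$,*
$$|F(j\omega)|\le1-c\nu^2,\qquad|1-(1+hj\omega)F(j\omega)|\le C\nu|\omega|/\sigma.\tag{4}$$

*Proof.* Choose $\Theta_0\in(\pi/2,2)$ with $\Theta_0^2/2<\theta$. Using principal branches, set
$$\kappa=\Theta_0/\sigma,\quad\varphi_k=\arcsin(-\kappa p_k),\quad t_k=\tan(\varphi_k/2),\quad\Theta=\sum_k\varphi_k,\quad T=2\sum_kt_k .$$
Then $t_k=O(1/K)$. Both $\Theta$ and $T$ are real and equal to $\Theta_0+O(K^{-2})$. Introduce $\xi$ by $\kappa s=2\xi/(1+\xi^2)$, and define
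$$U(\xi)=\prod_k\frac{1-t_k\xi}{1+t_k\xi},\qquad F_0=\frac{U(\xi)-\xi^2U(1/\xi)}{1-\xi^2}.$$

The function $F_0$ is invariant under $\xi\mapsto1/\xi$, so it is a real rational function of $s$. Its singularities at $\xi=\pm1$ are removable. The others, $\xi=-t_k$ and $\xi=-1/t_k$, correspond to $s=p_k$, and the change of variable is locally invertible there. Hence $F_0$ has poles in $\mathcal P$. At $s=\infty$, that is, at $\xi=j$, its value is $(U(j)+U(-j))/2=\cos\Theta$.

For $s=j\omega$, take $\xi=jy$ with $|y|<1$. Then $\kappa\omega=2y/(1-y^2)$, so $c\nu\le|y|\le C\nu$. We have
$$F_0(j\omega)=\frac{U(jy)+y^2U(1/(jy))}{1+y^2}.$$
Both values of $U$ have modulus one, and $U(jy)=\exp\big(-jy[T+O(y^2K^{-2})]\big)$. Consequently
$$|F_0|\le1,\qquad1-\mathrm{Re}\,F_0\ge\tfrac12\big(1-\mathrm{Re}\,U(jy)\big)\ge c\nu^2,$$
and $F_0(j\omega)=1-jT\kappa\omega/2+O(\nu^2)$ for $|\omega|\le\sigma$.

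Let $w_0=-\cos\Theta/(1-\cos\Theta)\in[c,\tfrac12]$, and set
$$F=(1-w_0)F_0+w_0,\qquad h=(1-w_0)T\kappa/2 .$$
Then $F(\infty)=0$, and $h\le\theta/\sigma$ for large $K$. The first bound in (4) follows from $|F|^2\le1-2w_0(1-w_0)(1-\mathrm{Re}\,F_0)$. The second follows from $F=1-hj\omega+O(\nu^2)$ when $|\omega|\le\sigma$, and from $|F|\le1$ otherwise. ∎

## IV. Limits of closed-loop pole selection

The lower bound applies to every feasible sparsity pattern. The poles may depend on the plant and need not lie in a compact set.

**Theorem 2.** *Along any sequence of pole sets with $\sigma\to\infty$, the following hold.*

**Statement 1.** $\liminf\sigma(\gamma_{\mathcal P}-\gamma_*)\ge\Gamma$.

**Statement 2.** *If also $\alpha/\sigma\to0$, then* $\liminf\sigma(\gamma_{\mathcal P}-\gamma_*)\ge\pi^2\Gamma/8$.

*In particular, if $\Gamma>0$, then $\gamma_{\mathcal P}-\gamma_*\ge c/(1+\sigma)$ for every pole set.*

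*Proof.* Take $\theta=1$ for Statement 1, and any $\theta\in(0,\pi^2/8)$ for Statement 2. Fix $\theta'\in(0,\theta)$, and set $h=\theta'/\sigma$ and $b=\sigma^{9/10}$. Let $\Phi\in\mathcal F$ have poles in $\mathcal P$. We may assume $J(\Phi)\le\gamma_*+1$. By Lemma 1, $\Phi=\Phi^b+NV$ with $\|V\|_\infty\le C$. We will convert $\Phi$ into an element of $\mathcal F_h$ of almost the same cost.

Define the change of frequency
$$\lambda(s)=\frac{bs(s+b)}{s^2+bs+b^2},\qquad\text{so that}\qquad\frac1{\lambda(s)}-\frac1s=\frac{s}{b(s+b)} .$$
Direct calculation gives
$$\mathrm{Re}\,\lambda(j\omega)=\frac{b\omega^4}{b^4-b^2\omega^2+\omega^4},\qquad|\lambda(j\omega)|^2=\frac{b^2\omega^2(b^2+\omega^2)}{b^4-b^2\omega^2+\omega^4}.$$
The denominator lies between $(b^2+\omega^2)^2/4$ and $(b^2+\omega^2)^2$. Thus, at $s=j\omega\ne0$ and with $\mu=\min(|\omega|,b)$,
$$\mathrm{Re}\,\lambda\ge\frac{\mu^4}{4b^3},\qquad|\lambda|\le2\mu,\qquad\Big|\frac1\lambda-\frac1s\Big|\le\frac{\mu}{b^2}.\tag{5}$$
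By the maximum principle, $\lambda$ maps the closed right half-plane into itself, with $|\lambda|\le2b$. Since $hb\to0$, for large $\sigma$ we have
$$f=\frac{1+h\lambda/2}{1-h\lambda/2}\in\mathcal{RH}_\infty,\qquad\hat\Phi(s)=(1+hs)\Phi^b(s)+N(s)f(s)V(\lambda(s))\in\mathcal F_h .$$

We compare $\hat\Phi$ with $f\,\Phi(\lambda)$ on the axis. Their difference is
$$\big[(1+hs)\Phi^b(s)-(1+h\lambda)\Phi^b(\lambda)\big]+(1+h\lambda-f)\Phi^b(\lambda)+\big[N(s)-N(\lambda)\big]fV(\lambda).$$
Any fixed $G\in\mathcal{RH}_\infty$ is Lipschitz in $(1-s)/(1+s)$ on the closed unit disk, so $\|G(s)-G(\lambda)\|\le C|1/s-1/\lambda|$. Applied to $\Phi^b$, $s\Phi^b$ and $N$, this bounds the first and third terms by $C\mu/b^2$. The middle term is at most $Ch^2|\lambda|^2\|\Phi^b(\lambda)\|\le Ch^2\mu\le C\mu/b^2$.

Next,
$$|f|^2=1+\frac{2h\,\mathrm{Re}\,\lambda}{|1-h\lambda/2|^2},\qquad\text{so}\qquad|f|\le1+\frac{h\,\mathrm{Re}\,\lambda}{(1-hb)^2}.$$
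Apply Theorem 1 to $W\Phi$ at the point $\lambda$. Since $\theta'<\theta$, for large $\sigma$ we get
$$|f|\,\|W\Phi(\lambda)\|\le J(\Phi)\big(1-c\,\mathrm{Re}(\lambda)/\sigma\big).$$
Combining these estimates with (5) and $J(\Phi)\ge\gamma_*>0$ yields
$$J(\hat\Phi)\le J(\Phi)+\sup_{\mu\ge0}\Big(\frac{C\mu}{b^2}-\frac{c\mu^4}{\sigma b^3}\Big)\le J(\Phi)+\frac{C(\sigma b)^{1/3}}{b^2}=J(\Phi)+C\sigma^{-7/6}.$$
Lemma 1 gives $J(\hat\Phi)\ge\gamma_*+\Gamma\theta'/\sigma$. Letting $\theta'$ increase to $1$ or to $\pi^2/8$ proves the two statements.

The last claim follows from Statement 1 when $\sigma$ is large. It extends to smaller $\sigma$ because adding a pole cannot increase $\gamma_{\mathcal P}$. ∎

## V. $\mathcal H_\infty$ control with poles in a compact set

Upper bounds for arbitrary pole sets require that the constraints force no particular closed-loop pole.

**Assumption 1.** There is a real polynomial matrix $Z(s)\in\mathcal S$ with $MZ=I$.

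Without sparsity constraints, this is controllability of $(A,B)$. In general, it holds as soon as two disjoint pole sets are both feasible. To see this, combine the numerators of the two responses using a Bézout identity for their denominators.

### A. Replacing unwanted poles

The next lemma adapts Walsh's interpolation by rational functions with prescribed poles [9] so that the SLS constraints are preserved exactly.

**Lemma 3.** *Let Assumption 1 hold. Fix a compact set $\mathcal K_0$ in the OLHP and a nonzero real polynomial $q$ whose roots, if any, lie on the imaginary axis. There are $C$ and $\rho<1$ with the following property.*

*Suppose $\Phi\in\mathcal F$ has poles in $\mathcal P_0\uplus\mathcal P_1$, where $\mathcal P_0\subset\mathcal K_0$ has $\ell$ elements. Let $\mathcal P_2\subset\mathcal K$ have $K_2\ge\ell+C$ elements. Then some $\Phi'\in\mathcal F$ with poles in $\mathcal P_1\uplus\mathcal P_2$ satisfies*
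$$\|W(\Phi'-\Phi)(j\omega)\|\le C^{\ell+1}\rho^{K_2}\,(1+J(\Phi))\,\frac{|q(j\omega)|}{(1+|\omega|)^{\deg q+1}}.\tag{6}$$

*Proof.* Split $\mathcal P_2$ into pole sets $\mathcal P'$ and $\mathcal P''$, where $\mathcal P''$ has $\ell+\deg q+\deg Z$ elements, or one more. Put $\beta=\prod_{p\in\mathcal P'}\beta_p$. The function $f=\chi_{\mathcal P''}/(q\beta)$ is analytic in the OLHP. Let $g$ be its Hermite interpolant at $\mathcal P_0$, which is a real polynomial of degree less than $\ell$. Define
$$\psi=\beta qg/\chi_{\mathcal P''},\qquad\Phi'=(1-\psi)\Phi+\psi Z .$$
The polynomial $\chi_{\mathcal P_2}(1-\psi)=(\chi_{\mathcal P'}\beta)\,q\,(f-g)$ is divisible by $\chi_{\mathcal P_0}$. Hence $\Phi'$ has poles in $\mathcal P_1\uplus\mathcal P_2$. The scalar $\psi$ has relative degree greater than $\deg Z$, so $\Phi'\in\mathcal F$.

Fix a contour in the OLHP surrounding $\mathcal K_0$. On it, $|1/\beta_p|\le\rho<1$ uniformly for $p\in\mathcal K$, so $|f|\le C^{\ell+1}\rho^{K_2}$. Hermite's formula
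$$g(s)=\frac1{2\pi j}\oint\frac{f(t)}{t-s}\Big(1-\frac{\chi_{\mathcal P_0}(s)}{\chi_{\mathcal P_0}(t)}\Big)dt$$
gives $|g(j\omega)|\le C^{\ell+1}\rho^{K_2}(1+|\omega|)^{\ell-1}$. On the axis, $|\beta|=1$ and each factor of $\chi_{\mathcal P''}$ has modulus at least $c(1+|\omega|)$. Since $\Phi'-\Phi=\psi(Z-\Phi)$, (6) follows. ∎

**Remark:** With $q=1$, every fixed feasible response is approximated exponentially fast in both $\mathcal H_2$ and $\mathcal H_\infty$. The slow rate in Theorem 2 arises because no optimal response exists when $\Gamma>0$. When one does exist, the loss eventually vanishes.

**Theorem 3.** *Let Assumption 1 hold, and suppose some $\Phi\in\mathcal F$ attains $\gamma_*$. Then $\gamma_{\mathcal P}=\gamma_*$ for all large $K$ and all $\mathcal P\subset\mathcal K$.*

*Proof.* The function $D(\omega)=\det\big(\gamma_*^2I-\Phi(j\omega)^*W^2\Phi(j\omega)\big)$ is even, rational and nonnegative. It tends to $\gamma_*^{2n}$ at infinity. Let $q$ be the monic polynomial whose roots are $j$ times the real zeros of $D$, with multiplicity. The eigenvalues of the matrix in the determinant lie in $[0,\gamma_*^2]$, so
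$$\gamma_*-\|W\Phi(j\omega)\|\ge cD(\omega)\ge c\,\frac{|q(j\omega)|}{(1+|\omega|)^{\deg q}} .$$
Apply Lemma 3 with $\mathcal P_1=\emptyset$ and $\mathcal P_2=\mathcal P$. For large $K$, the error (6) is at most this margin at every frequency. ∎

### B. The sharp rate

Let $\gamma_{\rm nc}$ be the noncausal optimum. This is the infimum of $J$ over proper real rational $\Phi\in\mathcal S$ that satisfy $M\Phi=I$ and have no poles on the imaginary axis. We use either of two conditions.

- **(H1)** The relaxed problem $\inf_{\mathcal F_0}J$ has a minimizer.
- **(H2)** Causality is binding, that is, $\gamma_{\rm nc}<\gamma_*$.

Section VI shows that (H1) always holds without sparsity constraints, and that it holds for the localized chain.

**Lemma 4.** *For each $\ell$ there is $\Phi_\ell\in\mathcal F_0$ with $J(\Phi_\ell)=\gamma_*+O(1/\ell)$, whose poles lie in a fixed pole set together with $\ell$ copies of $-1$. Under (H1) or (H2), the error can be made $o(1/\ell)$.*

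The proof is in the Appendix.

**Theorem 4.** *Let Assumption 1 hold. As $K\to\infty$, we have $\gamma_{\mathcal P}-\gamma_*=O(1/K)$ uniformly over $\mathcal P\subset\mathcal K$. If (H1) or (H2) also holds, then, with the same uniformity,*
$$\gamma_{\mathcal P}=\gamma_*+\frac{\pi^2\Gamma}{8\sigma}+o\Big(\frac1K\Big).\tag{7}$$

*Proof.* Since $\alpha/\sigma\to0$, Theorem 2 gives the lower bound in (7). For the upper bound, fix $\theta>\pi^2/8$ and a small $\epsilon>0$. Choose $h_0>0$ and $\Phi^1\in\mathcal F_{h_0}$ with
$$J(\Phi^1)\le\gamma_*+(\Gamma+\epsilon)h_0 .$$

Split $\mathcal P=\mathcal P_1\uplus\mathcal P_2$, where $\mathcal P_2$ has $\epsilon K+O(1)$ elements. For large $K$, the decay rates in $\mathcal P_1$ sum to $\sigma_1\ge(1-C_0\epsilon)\sigma$, where $C_0$ depends only on $\mathcal K$. Apply Lemma 2 to $\mathcal P_1$ to obtain $F$ and $h\le\theta/\sigma_1$. For large $K$ we have $h<h_0$, and
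$$\hat\Phi=\Big(1-\frac h{h_0}\Big)\Phi_\ell+\frac h{h_0}\Phi^1\in\mathcal F_h,\qquad J(\hat\Phi)\le J(\Phi_\ell)+(\Gamma+\epsilon)h.\tag{8}$$

Now set
$$\Phi=F\hat\Phi+\big(1-(1+hs)F\big)\Phi^b .$$
This response is strictly proper, lies in $\mathcal S$ and satisfies $M\Phi=I$. By (4) and the boundedness of $s\Phi^b$,
$$\|W\Phi(j\omega)\|\le(1-c\nu^2)J(\hat\Phi)+C\nu/\sigma_1\le J(\hat\Phi)+C/\sigma_1^2 .$$

Apart from $\mathcal P_1$, the response $\Phi$ has at most $\ell+C$ poles, all in a fixed finite set. Replace them by $\mathcal P_2$ using Lemma 3 with $q=1$. Take $\ell=\lfloor c_1K\rfloor$, with $c_1>0$ so small that the lemma applies and its error is exponentially small in $K$. Then
$$\gamma_{\mathcal P}\le J(\Phi_\ell)+\frac{(\Gamma+\epsilon)\theta}{(1-C_0\epsilon)\sigma}+O(K^{-2}).$$
Lemma 4 gives the $O(1/K)$ bound. Under (H1) or (H2), subtract $\gamma_*$, multiply by $\sigma$ and let $K\to\infty$. Then let $\epsilon\to0$ and $\theta\downarrow\pi^2/8$. ∎

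**Remark:** Under Assumption 1, the loss has exact order $1/K$ whenever $\Gamma>0$. If both (H1) and (H2) fail, we do not prove that the constant in the lower bound is attained.

**Corollary 1.** *Let Assumption 1 and (H1) hold, and fix $\epsilon>0$. There are $C$ and $\rho<1$ such that the following holds for large $K$ and $\Omega$. If $\mathcal P$ consists of $K-1$ poles in $\mathcal K$ and one real pole $-\Omega$, then*
$$\gamma_{\mathcal P}\le\gamma_*+(\Gamma+\epsilon)/\Omega+C\rho^K .$$

*Proof.* In (8), take $h=1/\Omega$ and replace $\Phi_\ell$ by the minimizer from (H1). Then $\hat\Phi/(1+hs)$ lies in $\mathcal F$ and costs at most $\gamma_*+(\Gamma+\epsilon)h$. Apply Lemma 3 with $\mathcal P_1=\{-\Omega\}$. ∎

Taking $\Omega=K^2$ shows that the constant in Statement 1 of Theorem 2 is also sharp. Taking $\Omega$ exponentially large restores exponential convergence in $K$, at the price of a very fast closed-loop mode.

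### C. Spiral poles

The poles of [1] are $p=(z-1)/(z+1)$, where
$$z=r_ke^{\pm j\vartheta_k},\qquad r_k=\sqrt{k/(K+1)},\qquad\vartheta_k=2\sqrt{\pi k},\qquad1\le k\le K/2 .$$
Since $r_k^2<1/2$, they lie in a fixed compact subset of the OLHP. Expanding $-p$ in powers of $z$ gives
$$\frac\sigma K=1+4\sum_{l\ge1}(-1)^l\,\frac1K\sum_{k\le K/2}r_k^l\cos(l\vartheta_k).$$
The sequence $\vartheta_k$ is equidistributed modulo $2\pi$, as is any nonzero multiple of $\sqrt k$. The weights $r_k^l$ are monotone in $k$, so each inner average tends to zero by summation by parts. These averages are bounded by $2^{-l/2}$. Hence $\sigma/K\to1$, and for the spiral the leading term of the loss in (7) is $\pi^2\Gamma/(8K)$.

## VI. Examples

### A. Centralized control

Let $H^1$ be the space of functions $\eta:[0,\infty)\to\mathbb R^n$ with $\eta,\dot\eta\in L^2$. Define
$$E(\eta)=\|Q^{-1/2}(\dot\eta+A^\top\eta)\|_2^2+\|R^{-1/2}B^\top\eta\|_2^2,\qquad\mathcal W=\{\eta\in H^1:\ \gamma_*^2E(\eta)=\|\eta\|_2^2\}.$$

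**Theorem 5.** *Suppose $(A,B)$ is controllable and there are no sparsity constraints. Then (H1), and hence (7), holds, with*
$$\Gamma=\gamma_*\sup_{0\ne\eta\in\mathcal W}\frac{|\eta(0)|^2}{2\|\eta\|_2^2},\tag{9}$$
*where the supremum is zero if $\mathcal W=\{0\}$. Moreover, $\Gamma>0$ whenever $\gamma_{\rm nc}<\gamma_*$.*

*Proof.* Let $T_G$ be the causal operator on $L^2[0,\infty)$ with transfer function $G$. We use the rational version of Leech's theorem [10], [11], transferred from the disk by the bilinear map. It states that, for $G_1,G_2\in\mathcal{RH}_\infty$, there is $X\in\mathcal{RH}_\infty$ with $G_1X=G_2$ and $\|X\|_\infty\le1$ if and only if $T_{G_1}T_{G_1}^*\succeq T_{G_2}T_{G_2}^*$.

Apply it to $G_1=\gamma MW^{-1}/(s+1)$ and $G_2=(1+hs)I/(s+1)$, for $\gamma>0$. The map $f\mapsto\eta=T^*_{1/(s+1)}f$ sends $L^2$ onto $H^1$, and $T_{s/(s+1)}^*f=-\dot\eta$. It follows that $\gamma(h)$ is attained in $\mathcal F_h$, which gives (H1), and that
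$$\gamma(h)^2=\sup_{E(\eta)=1}\|\eta-h\dot\eta\|_2^2=\sup_{E(\eta)=1}\big(\|\eta\|_2^2+h|\eta(0)|^2+h^2\|\dot\eta\|_2^2\big).\tag{10}$$
The case $h=0$ gives $\|\eta\|_2^2\le\gamma_*^2E(\eta)$, so $E^{1/2}$ is equivalent to the $H^1$ norm. Substituting elements of $\mathcal W$ into (10) proves "$\ge$" in (9).

Conversely, let $\eta_h$ attain (10) to within $h^2$. Then $\|\eta_h\|_2\to\gamma_*$ as $h\to0$. Along a subsequence, $\eta_h$ converges weakly in $H^1$ to some $\eta$, with $E(\eta)\le1$ and $\eta_h(0)\to\eta(0)$. The nonnegative form $\gamma_*^2E-\|\cdot\|_2^2$ is weakly lower semicontinuous, so $\eta\in\mathcal W$ and $\|\eta\|_2\le\gamma_*$. Also,
$$\frac{\gamma(h)^2-\gamma_*^2}{h}\le|\eta_h(0)|^2+O(h).$$
Thus $2\gamma_*\Gamma\le|\eta(0)|^2$, which proves "$\le$".

Finally, suppose $\Gamma=0$. Then $\eta_h(0)\to0$ along the subsequence. Extend $\eta_h$ to $t<0$ by $e^t\eta_h(0)$. This changes its norm and $E(\eta_h)$ by $o(1)$. For any $\Phi$ admitted in the definition of $\gamma_{\rm nc}$, the Fourier transform of the extension satisfies
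$$\hat\eta_h=(W\Phi)^*\,W^{-1}M^*\hat\eta_h .$$
Plancherel's theorem gives $\|\eta_h\|_2\le J(\Phi)E(\eta_h)^{1/2}$ on the whole line. Hence $\gamma_*\le\gamma_{\rm nc}$. ∎

### B. Chain plant

Let $B=Q=R=I$, and let $A$ be symmetric with largest eigenvalue $a>0$ and corresponding unit eigenvector $v$. Impose $d$-hop locality on the graph of $A$, for any $d\ge1$. We may take
$$\Phi^b=\frac1{s+1}\begin{bmatrix}I\\-(A+I)\end{bmatrix},\qquad Z=\begin{bmatrix}0\\-I\end{bmatrix}.$$

Every $\Phi\in\mathcal F_h$ satisfies $v^\top\Phi_u(a)=-(1+ha)v^\top$, so $\gamma(h)\ge1+ha$. The constant 1-hop response $\Phi_x=hI$, $\Phi_u=-(I+hA)$ belongs to $\mathcal F_h$. For small $h$ its cost is $\sqrt{h^2+(1+ha)^2}$. Therefore $\gamma_*=1$, $\Gamma=a$, and (H1) holds. Theorem 1 at $s=a$, and Theorem 4, give
$$\gamma_{\mathcal P}\ge1+\frac a\sigma\quad\text{for every pole set},\qquad\gamma_{\mathcal P}=1+\frac{\pi^2a}{8K}+o\Big(\frac1K\Big)\quad\text{for the spiral}.$$

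The 11-node chain of [1] has $a=0.6+0.8\cos(\pi/12)$, so $\pi^2a/8\approx1.69$. Its four spiral poles have $\sigma\approx4.92$. Every design with these poles therefore costs more than $1.27$ times the $\mathcal H_\infty$ optimum, even with unrestricted communication. For comparison, [1] reports an $\mathcal H_2$ ratio of $1.18$ with four spiral poles and $d=2$.

## Appendix: Proof of Lemma 4

Under (H1), take $\Phi_\ell$ to be the minimizer. Otherwise, work on the unit disk in the variable $z=(1-s)/(1+s)$, with normalized $L^2$ norms on the circle. A real polynomial of degree $\ell$ in $z$ lies in $\mathcal{RH}_\infty$ and has at most $\ell$ poles, all at $s=-1$. By (1), it suffices to find a real polynomial parameter of degree $O(\ell)$ with the stated cost, and then rescale $\ell$.

*The $O(1/\ell)$ bound.* A minimizing sequence of parameters in (1), with $h=0$, is bounded because $LN=I$. Montel's theorem gives a bounded analytic $V$, with real Taylor coefficients, such that $\|W(\Phi^b+NV)\|_\infty\le\gamma_*$.

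Let $k_\ell$ be a Jackson kernel. It is an even, nonnegative trigonometric polynomial of degree at most $\ell$, with $\int k_\ell=1$ and $\int t^2k_\ell\le C\ell^{-2}$ on $[-\pi,\pi]$. Define
$$V_\ell(z)=\int k_\ell(t)V(ze^{jt})\,dt,\qquad e_\ell(z)=\ell\int\sin t\;k_\ell(t)V(ze^{jt})\,dt .$$
Both are polynomials of degree at most $\ell+1$. In the $k_\ell$-average of $\Phi^b+NV$, expand $\Phi^b(ze^{jt})$ and $N(ze^{jt})$ to first order in $\sin t$, with remainder $O(t^2)$. This gives, for $|z|=1$,
$$\|W(\Phi^b+NV_\ell)(z)\|\le\gamma_*+C|e_\ell(z)|/\ell+C\ell^{-2}.\tag{11}$$
Since $|e_\ell|\le C$, the first claim follows.

*The $o(1/\ell)$ bound under (H2).* The Fourier multipliers taking $V$ to $e_\ell$ are uniformly bounded and tend to zero at each fixed frequency. Hence $\|e_\ell\|_2\to0$. We remove the term $|e_\ell|/\ell$ from (11) by mixing in a noncausal response.

Take a noncausal response of cost less than $\gamma_*$. Its difference from $\Phi^b$ becomes stable after multiplication by a real scalar Blaschke product. By Lemma 1, the response therefore equals $\Phi^b+NV^c$ with $V^c$ continuous on the circle. After uniform approximation, we may take $V^c$ to be a real Laurent polynomial, with cost $\gamma_c<\gamma_*$. Choose $\epsilon\in(0,1)$ with $\gamma_*\cos(\pi\epsilon/2)>\gamma_c$. For all small $u$ in the sector $|\arg u|\le\pi\epsilon/2$,
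$$|1-u|\gamma_*+|u|\gamma_c\le\gamma_*-c|u|.\tag{12}$$

We construct a majorant of $|e_\ell|$ in this sector by the classical device of taking a fractional power [12]. Let $H$ be analytic in the disk, with $\mathrm{Re}\,H=|e_\ell|^{1/\epsilon}$ on the circle and $H(0)$ real. Then $\|H\|_2\to0$. The function $H^\epsilon$ takes values in the sector, and $|H^\epsilon|\ge|e_\ell|$ almost everywhere on the circle.

Let $\Lambda_m$ be the Fejér kernel with Fourier coefficients $(1-|l|/m)_+$. Take $m=\ell+1$ and put
$$v=(2\Lambda_{2m}+\Lambda_m)*H^\epsilon .$$
This is a real polynomial of degree less than $2m$ with values in the sector, and $\|v\|_2\le3\|H\|_2^\epsilon\to0$. Since $e_\ell=(2\Lambda_{2m}-\Lambda_m)*e_\ell$, positivity of the kernels gives
$$|v|\ge\cos(\pi\epsilon/2)\,(2\Lambda_{2m}+\Lambda_m)*|e_\ell|\ge\cos(\pi\epsilon/2)\,|e_\ell| .$$

Set $u=C_1v/\ell$, with $C_1$ a large constant. Then $\|u\|_2=o(1/\ell)$ and $\|u\|_\infty\le\sqrt{2m}\,\|u\|_2\to0$. By (11) and (12), the Laurent polynomial $V'=(1-u)V_\ell+uV^c$ satisfies
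$$\|W(\Phi^b+NV')(z)\|\le\gamma_*+C\ell^{-2},\qquad|z|=1 .$$
Negative powers of $z$ in $V'$ come only from $uV^c$. There are boundedly many, and each has a coefficient of size $O(\|u\|_2)=o(1/\ell)$. Deleting them leaves a real polynomial of degree $O(\ell)$ whose cost is $\gamma_*+o(1/\ell)$. ∎
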